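\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\an}{A^{=n}}
\newcommand{\cd}{\mathrm{CD}}
\newcommand{\e}{\mathrm{E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\ent}{\mathrm{Ent}}

\begin{document}

\title{A direct proof of optimal language compression for PSPACE/poly under a hardness assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Vinodchandran and Zimand. Assume that some function in $\mathrm{DTIME}[2^{O(n)}]$ requires circuits with PSPACE gates of size $2^{\Omega(n)}$ at all large lengths. Then, for every set $A$ in PSPACE/poly, each $n$-bit string $x \in A$ has a program of length $\log|\an| + O(\log n)$ that runs in polynomial time with oracle $\an$ and accepts $x$ alone. The earlier proofs rest on the relativized Impagliazzo--Wigderson theorem. Ours uses one entropy estimate and a recursion in the style of Savitch's theorem, and needs neither hardness amplification nor local decoding.
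\end{abstract}

\section{Introduction}

Let $\an$ be the set of $n$-bit strings in a language $A$. A member of $\an$ can be named with about $\log|\an|$ bits, and the language compression problem asks whether names this short can be made efficient to use. Sipser~\cite{sip} formalized one version of the question through the \emph{distinguishing complexity} $\cd^{p,\an}(x)$, the length of a shortest program that recognizes $x$ in time $p$ with oracle $\an$. He showed by hashing that length close to $\log|\an|$ is attainable in polynomial time if a polynomially long advice string is supplied for free. Without advice, Buhrman, Fortnow, and Laplante~\cite{bfl} obtained $2\log|\an| + O(\log n)$ for every set, and Buhrman, Laplante, and Miltersen~\cite{blm} found sets for which the factor $2$ cannot be improved.

Under a hardness assumption, the factor $2$ disappears for sets of bounded complexity. Zimand~\cite{zim} proved this for PSPACE by composing two pseudo-random generators. Vinodchandran and Zimand~\cite{vz} simplified the argument and extended it to PSPACE/poly, by drawing Sipser's advice from a single generator.

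Both proofs leave their main step to the theorem of Impagliazzo and Wigderson~\cite{iw}, as relativized by Klivans and van Melkebeek~\cite{kvm}. Most of the work in that theorem is \emph{hardness amplification}, which turns a function that is hard in the worst case into one that is hard on almost half of its inputs. One route goes through a self-correctable low-degree extension, a derandomized XOR lemma, and the Goldreich--Levin theorem (see~\cite{prz} for these stages in a space-bounded setting). Another goes through local list decoding of Reed--Muller codes~\cite{stv}. The amplified function is then fed to the Nisan--Wigderson generator~\cite{nw}.

\subsubsection*{Our Contribution}

We prove the main theorem of~\cite{vz}, with the same hypothesis and the same conclusion, without hardness amplification.

\medskip
\noindent\emph{Main Result.} {\em Suppose that some function in $\e$ needs circuits with {\rm PSPACE} gates of size $2^{\Omega(n)}$ at all large lengths $n$. Then each $A$ in {\rm PSPACE/poly} has a polynomial $p$ for which all $x \in \an$ satisfy
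\[
\cd^{p,\an}(x) \leq \log|\an| + O(\log n).
\]}

The idea is as follows. We derive polynomially many hash functions from a string $g$, and call $g$ bad if none of them separates $x$ from the rest of $\an$. An entropy estimate shows that there are few bad strings. So if the truth table of the hard function is bad, its rank among the bad strings is a short description of it. This is not yet a contradiction, because the obvious way to decode a rank writes down entire truth tables and takes too much space.

The remedy is to try also the two halves of the truth table, their halves, and so on. Saying which piece is used adds only $O(\log n)$ bits to the program for $x$. If every piece is bad, then every piece has a short rank, and we can search through \emph{pairs of ranks} instead of strings. This computes the hard function in small space.

The proof in~\cite{vz} is itself brief once the theorem of~\cite{iw,kvm} is granted. The simplification here is that this theorem is no longer needed, and that no other cited result takes its place. We use only basic properties of entropy and of polynomials over a finite field. Reuse of space is essential to our argument, so it does not give the separate variant for the polynomial hierarchy in~\cite[Theorem~3.2]{vz}.

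Several ingredients are known. Isolation by linear hashing is due to Sipser, and derandomizing it is the plan of~\cite{vz}; the use of one pseudo-random hash function rather than a tuple is also described in~\cite[Section~1.1]{bau}. Our generator is Trevisan's extractor~\cite{tre}, built from the designs of~\cite{nw} and a code from~\cite{aghp}. Claim~\ref{c:few} is a weak form of his theorem, proved with the tables of~\cite{nw} and with the chain rule in place of the hybrid argument. This extractor was applied to other versions of language compression in~\cite{blvm}.

The step that we believe to be new is Claim~\ref{c:space}, which turns a bare counting bound into a small-space algorithm. It reuses space as in Savitch's theorem~\cite{sav}. Its closest relative is the compression of a truth table along a binary tree by Je\v{r}\'abek~\cite{jer} and Korten~\cite{kor}, which adapts~\cite{ggm}. There the resulting construction needs an NP oracle, whereas here the expensive computation occurs only in the analysis. Testing pieces of an encoded truth table against a sparse set appears in~\cite{mv}, and extending and pruning a list of candidates is familiar from list decoding~\cite{ggr}.

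\section{Preliminaries}

Logarithms are in base $2$, $[d] = \{1,\ldots,d\}$, and $z|_I$ is the restriction of the string $z$ to the positions in $I$. We write $\e = \mathrm{DTIME}[2^{O(n)}]$. A set is in PSPACE/poly if a polynomial-space machine decides it with the help of a polynomially long advice string that depends only on the input length. We fix a universal oracle machine $U$ that simulates other machines with polynomial overhead.

\begin{definition}[Distinguishing complexity]
$\cd^{p,\an}(x)$ is the least length of a program $\pi$ such that, for every string $y$, the computation $U^{\an}(\pi,y)$ halts within $p(|y|)$ steps, and accepts if and only if $y = x$.
\end{definition}

We denote Shannon entropy by $\ent$. We use the chain rule, the fact that conditioning on more information cannot increase entropy, and the following instance of Jensen's inequality. If $Y$ and $Y'$ are independent and identically distributed given $W$, and $P(\cdot \mid W)$ is their conditional distribution, then
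\begin{equation}
\label{e:jensen}
\ent(Y \mid W) = \mathbb{E}[-\log P(Y \mid W)] \geq -\log \mathbb{E}[P(Y \mid W)] = -\log \prob[Y = Y'].
\end{equation}

\subsubsection*{Hardness assumptions}

A PSPACE gate decides membership in a fixed PSPACE-complete set. By completeness, every language in PSPACE has polynomial-size circuits with such gates. Let $S_f(n)$ be the least size of a circuit with PSPACE gates that computes the Boolean function $f$ on inputs of length $n$. We keep the names that the two assumptions have in~\cite{vz}.

\medskip
\noindent\underline{\emph{Assumption $H_1$}}: For some $f \in \e$ and $\epsilon > 0$, we have $S_f(n) > 2^{\epsilon n}$ for all large $n$.

\medskip
\noindent\underline{\emph{Assumption $H_2$}}: For some $f \in \e$, every machine computing $f$ has worst-case space $2^{\Omega(n)}$ at all large lengths $n$.

\medskip
Our proof uses $H_1$. The next lemma serves only to show that the result also holds under $H_2$, and we recall its proof for completeness.

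\begin{lemma}[Miltersen~\cite{mil}]
If $H_2$ holds, then so does $H_1$.
\end{lemma}

\begin{proof}
Let $f$ witness $H_2$, and fix a one-tape machine that computes it in time $2^{O(n)}$. For a constant $b$, its computation tables on $n$-bit inputs are described by one Boolean function of $bn$ variables, which specify an input, a time, a cell, and a bit of the cell's content. Let $F$ at length $\ell$ be this function for $n = \lfloor \ell/b \rfloor$, with surplus variables ignored. Then $F \in \e$. To compute $f(y)$, try circuits with PSPACE gates in order of size until one describes, for the input $y$, a table that starts correctly and obeys the transition rule everywhere. Read the answer from that table. Whenever $|y| = \lfloor \ell/b \rfloor$, this takes space polynomial in $\ell + S_F(\ell)$. So $H_2$ gives $S_F(\ell) \geq 2^{\Omega(\ell)}$ for all large $\ell$.
\end{proof}

\subsubsection*{The generator}

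Let $c \geq 1$ be an integer constant and let $m = 2^t \geq 4$. Put
\[
\ell = ct, \qquad r = (2c+4)t, \qquad d = 2^{2c+5}\, r .
\]
All three are $O(\log m)$. We always take $m$ large enough that $d \leq m$.

Let $\mathbb{F}$ be the field with $m^{c+2}$ elements, identified with $\zo^{r/2}$ by means of the first irreducible binary polynomial of degree $r/2$. We read a string $g$ of length at most $2^\ell = m^c$ as the list of coefficients of a polynomial over $\mathbb{F}$. For $u = (a,b) \in \mathbb{F}^2 = \zo^r$, let $C(g,u)$ be the inner product modulo $2$ of $g(a)$ and $b$. If $g \neq g'$ have the same length, then $g(a) = g'(a)$ for at most a $1/m^2$ fraction of all $a$. Hence
\begin{equation}
\label{e:code}
\prob_u[C(g,u) = C(g',u)] \leq \frac12 + \frac{1}{2m^2}.
\end{equation}

Next, choose $r$-element sets $I_1,\ldots,I_m \subseteq [d]$, each time taking the first set that shares fewer than $t$ points with every earlier one. There is always such a set, because a random $r$-element set shares $t$ or more points with a given one with probability at most $\binom{r}{t}(r/d)^t \leq 2^r\, 2^{-(2c+5)t} = 1/m$. For a seed $z \in \zo^d$, define
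\[
G(g,z) = \big(C(g,z|_{I_1}), \ldots, C(g,z|_{I_m})\big) \in \zo^m .
\]
For fixed $c$, exhaustive search finds the irreducible polynomial and the sets in time polynomial in $m$, so $G$ is computable in polynomial time. We call $c$, $t$, the polynomial, and the sets the \emph{data} of $G$. Since $d \leq m$, the data take $O(m^2)$ bits, with an absolute constant.

\section{Main result}

\begin{theorem}[{\cite[Theorem~3.1]{vz}}]
\label{t:main}
Under $H_1$, each set $A$ in {\rm PSPACE/poly} has a polynomial $p$ such that $\cd^{p,\an}(x) \leq \log|\an| + O(\log n)$ whenever $x \in \an$.
\end{theorem}

\noindent\emph{Proof.}
Let $f$ and $\epsilon$ be given by $H_1$. The constant $c$ is chosen below and depends only on $A$ and $\epsilon$. We may assume that $n$ is large, since finitely many strings affect only the constants. Fix $x \in \an$, let $k = \lceil \log|\an| \rceil$, and let $m$ be the least power of two with $m \geq n(n+1)$.

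The first $(k+1)n$ bits of a string $w \in \zo^m$ form the matrix of a linear map $h_w : \zo^n \to \zo^{k+1}$ over $\mathrm{GF}(2)$. Let
\[
B = \{ w \in \zo^m \mid h_w(y) = h_w(x) \text{ for some } y \in \an \setminus \{x\} \}.
\]
Each $y \neq x$ collides with $x$ for a $2^{-(k+1)}$ fraction of all $w$, so $|B| \leq 2^{m-1}$.

Call a string $g$ of length at most $2^\ell$ \emph{bad} if $G(g,z) \in B$ for every seed $z$. The \emph{blocks} of a string of length $2^j$ are the string itself, its two halves, their halves, and so on down to single bits. For $0 \leq j \leq \ell$, let $X_j$ be the set of strings of length $2^j$ all of whose blocks are bad, in lexicographic order.

\begin{claim}
\label{c:few}
$|X_j| < 2^{m^2}$ for every $j \leq \ell$.
\end{claim}

\begin{claim}
\label{c:space}
There is an algorithm that, given the data of $G$, an oracle for $B$, and numbers $j \leq \ell$, $\rho \leq 2^{m^2}$, $e \leq 2^j$, returns the $e$-th bit of the $\rho$-th string of $X_j$, or reports that $|X_j| < \rho$. It uses space $O(m^3)$. Neither the algorithm nor the implied constant depends on $c$.
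\end{claim}

We first derive the theorem. Let $f_\ell$ be the truth table of $f$ on inputs of length $\ell$, and suppose that $f_\ell \in X_\ell$. By Claim~\ref{c:few}, its rank $\rho$ in $X_\ell$ has at most $m^2$ bits. Given $x$, $k$, and the advice for $\an$, membership in $B$ can be decided in polynomial space by trying all $y$. So by Claim~\ref{c:space}, one polynomial-space machine, which depends only on $A$, computes the $e$-th bit of $f_\ell$ from
\[
e, \quad \rho, \quad 1^m, \quad x, \quad k, \quad \text{the data of } G, \quad \text{the advice for } \an .
\]
Apart from the advice, this input has $O(m^2)$ bits, with an absolute constant. Convert the machine to a circuit with PSPACE gates and hardwire everything except $e$. We get $S_f(\ell) \leq m^\gamma$, where $\gamma$ depends on $A$ but not on $c$. With $c = \lceil \gamma/\epsilon \rceil$, this contradicts $S_f(\ell) > 2^{\epsilon\ell} = m^{\epsilon c}$.

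Thus $f_\ell \notin X_\ell$, which means that $w = G(g,z) \notin B$ for some block $g$ of $f_\ell$ and some seed $z$. The program for $x$ consists of
\[
n, \quad k, \quad \text{the location of } g \text{ in } f_\ell, \quad z, \quad h_w(x).
\]
There are fewer than $2^{\ell+1}$ locations, so the program has length $k + O(\log n)$. On input $y$, it rejects at once unless $|y| = n$ and the oracle confirms $y \in \an$. It then computes $f_\ell$, which takes time $2^{O(\ell)} = n^{O(1)}$ because $f \in \e$. Finally it computes $w$, and accepts exactly when $h_w(y)$ equals the stored value $h_w(x)$. The running time is polynomial, and since $w \notin B$, the only accepted string is $x$. This proves the theorem from the two claims.

\medskip
\noindent\emph{Proof of Claim~\ref{c:few}.}
Suppose that $|X_j| \geq 2^{m^2}$. Choose $g \in X_j$ and $z \in \zo^d$ uniformly and independently, and let $Y = (Y_1,\ldots,Y_m) = G(g,z)$. Since $Y$ always lies in $B$, we have $\ent(Y \mid z) \leq m-1$. By the chain rule, there is an $i$ with
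\begin{equation}
\label{e:low}
\ent(Y_i \mid Y_1,\ldots,Y_{i-1},z) \leq 1 - 1/m .
\end{equation}

Split $z$ into $u = z|_{I_i}$ and the remaining bits $v$, so that $Y_i = C(g,u)$. Once $g$ and $v$ are fixed, each of $Y_1,\ldots,Y_{i-1}$ is a function of at most $t-1$ bits of $u$, in known positions. Let $\tau = \tau(g,v)$ be the list of the tables of these functions. It has a fixed length of at most $m2^{t-1} = m^2/2$ bits, and $(\tau,z)$ determines $Y_1,\ldots,Y_{i-1}$.

For each $v$, the value of $\tau$ divides $X_j$ into at most $2^{m^2/2}$ classes. Draw $g'$ uniformly from the class of $g$. Given $(\tau,z)$, the strings $g$ and $g'$ are independent and identically distributed. Given $v$, each class contributes $1/|X_j|$ to the probability that $g = g'$, so
\[
\prob[g = g'] \leq 2^{m^2/2}/|X_j| \leq 2^{-m^2/2} \leq \frac{1}{2m^2}.
\]
Also, $u$ is independent of $(g,g')$. Hence (\ref{e:code}) gives $\prob[C(g,u) = C(g',u)] \leq 1/2 + 1/m^2$. By (\ref{e:jensen}),
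\[
\ent(Y_i \mid Y_1,\ldots,Y_{i-1},z) \geq \ent(Y_i \mid \tau,z) \geq 1 - \log\Big(1 + \frac{2}{m^2}\Big) \geq 1 - \frac{3}{m^2}.
\]
As $m \geq 4$, this contradicts (\ref{e:low}).~\qed

\medskip
\noindent\emph{Proof of Claim~\ref{c:space}.}
We can test whether a string $g$ is bad without storing it, provided that we can ask for its bits. Run through all seeds $z$, compute $G(g,z)$ using Horner's rule, and query $B$. This needs room for $z$, the $m$ output bits, and a constant number of field elements and indices, which is $O(m)$ bits in all.

The algorithm is recursive in $j$. For $j = 0$, it tests the strings $0$ and $1$ directly. For $j > 0$, it uses the identity
\[
X_j = \{ g_0 g_1 \mid g_0, g_1 \in X_{j-1} \text{ and the concatenation } g_0 g_1 \text{ is bad} \}.
\]
It runs through the pairs $(\rho_0,\rho_1) \in [2^{m^2}]^2$ in lexicographic order, and skips a pair if a recursive call reports that one of its entries exceeds $|X_{j-1}|$. Each remaining pair names a string $g_0g_1$, where $g_0$ and $g_1$ have ranks $\rho_0$ and $\rho_1$ in $X_{j-1}$. By Claim~\ref{c:few}, every concatenation of two members of $X_{j-1}$ is named exactly once, and they come in lexicographic order.

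Any bit of $g_0g_1$ is available through one call at level $j-1$. So the algorithm can test whether $g_0g_1$ is bad, and it counts the pairs for which this is so. When the count reaches $\rho$, it fetches the $e$-th bit of the current string and returns it. If the pairs run out first, it reports that $|X_j| < \rho$.

One level of the recursion holds its arguments, two ranks, a counter, and the workspace of the test, for a total of $O(m^2)$ bits. Successive calls reuse the same space, and there are at most $\ell + 1 \leq m$ levels. The total space is therefore $O(m^3)$.~\qed

\medskip
\noindent\textbf{Remark.} The program for $x$ can be computed in polynomial time from $x$ and $O(\log n)$ further bits, namely $k$, $z$, and the location of $g$. So, under $H_1$, we also recover the strengthening noted in~\cite{vz}: given $x$, the program has polynomial-time bounded Kolmogorov complexity $O(\log n)$.

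\end{document}
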